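\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Rint}{R_{\mathrm{int}}}
\DeclareMathOperator{\spn}{sp}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Imitation Learning by Reinforcement Learning:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ciosek proved that a deterministic expert can be imitated by running reinforcement learning once, with the indicator of the demonstrations as the reward. We give a one-page, self-contained proof of this theorem, which applies a single elementary lemma twice. The proof also removes an assumption and reduces the required amount of expert data from order $\tau^3/\eta^2$ to order $\tau^2/\eta$, where $\tau$ is the mixing time of the expert and $\eta$ is the accuracy.
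\end{abstract}

\section{Introduction}
In imitation learning, an agent has to reproduce the behavior of an expert without being told the reward. One of the simplest methods, due to \citet{wang2019}, pays the agent for visiting demonstrated state-action pairs and hands this reward to a reinforcement learning (RL) solver. \citet{ciosek2022} justified the method for deterministic experts, by proving that enough data brings the learner close to the expert in total variation.

That proof has two halves, each with its own tools. The first shows that the histogram of the demonstration converges, using pseudo spectral gaps and a McDiarmid-type inequality for Markov chains \citep{paulin2015}. The second cuts the trajectory of the learner into streaks of agreement with the expert, groups the streaks by length, and passes to an almost sure limit.

\paragraph{Contributions}
We show that both halves follow in a few lines from one classical fact, which we also prove: the Poisson equation of the expert has a solution of size $O(\tau)$. The argument, given in Section~\ref{sec-proof}, imports no concentration inequality and uses no spectral theory, trajectory decomposition or ergodic theorem. It yields Ciosek's theorem, with its original constants, as a consequence of a stronger bound stated in Section~\ref{sec-theory}. A separate example shows that the stronger bound has the right order for this algorithm.

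\section{Preliminaries}
\paragraph{Markov Decision Process}
We work with finite state and action spaces $S$ and $A$, transition probabilities $T(s'\mid s,a)$ and a fixed initial state. As in \citet{ciosek2022}, a reward is a function $R:S\times A\to[0,1]$. A stationary policy $\pi$ has a transition matrix $P_\pi$. Its limiting state distribution $\rho^\pi_S$ is the limit of the average of the first $n$ state distributions, which exists for every finite chain. We put $\rho^\pi(s,a)=\rho^\pi_S(s)\pi(a\mid s)$, so that the per-step reward of $\pi$ is $\E_{\rho^\pi}[R]$.

Multiplying the $n$th average by $P_\pi$ changes it by $O(1/n)$, so $\rho^\pi_SP_\pi=\rho^\pi_S$. With the notation $Th(s,a)=\sum_{s'}T(s'\mid s,a)h(s')$, this says that
\begin{equation}
\E_{\rho^\pi}[Th(s,a)-h(s)]=0\qquad\text{for every } h:S\to\mathbb{R}.
\label{eq-flow}
\end{equation}

\paragraph{Expert Dataset}
For the expert policy $\pi_E$, we abbreviate $P=P_{\pi_E}$, $\mu=\rho^{\pi_E}_S$ and $\rho^E=\rho^{\pi_E}$. The demonstration is one expert trajectory $s_1,a_1,\dots,s_N,a_N$ with $N\ge1$, where $s_1$ may have any distribution. The dataset $D$ is the set of pairs $(s_t,a_t)$ occurring in it.

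\paragraph{Total Variation}
For distributions $p,q$ on a finite set, $\|p-q\|_\TV=\max_M\,(p(M)-q(M))$. The span of a function $v$ is $\spn(v)=\max v-\min v$. We have
\begin{equation}
\E_p[v]-\E_q[v]\le\|p-q\|_\TV\,\spn(v),
\label{eq-tv}
\end{equation}
as one sees by shifting $v$ to have minimum zero and discarding the points where $p<q$.

\paragraph{Markov Chains}
If $P$ is irreducible and aperiodic, then $\mu$ is its unique stationary distribution. Its mixing time $\tau$ is the least $t$ for which every row of $P^t$ is within total variation distance $\frac14$ of $\mu$.

\section{Imitation Learning by Reinforcement Learning}
\label{sec-theory}
\paragraph{Algorithm}
The algorithm forms the intrinsic reward $\Rint(s,a)=\ind\{(s,a)\in D\}$ and returns any stationary policy $\pi_I$ maximizing $\E_{\rho^\pi}[\Rint]=\rho^\pi(D)$. We write $\rho^I=\rho^{\pi_I}$. The policy is judged by an extrinsic reward $R$, which it never observes.

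\paragraph{Guarantee on Imitation Policy}
We need two assumptions.
\begin{assumption}
\label{ass-det}
In each state $s$, the expert takes a single action $\pi_E(s)$.
\end{assumption}
\begin{assumption}
\label{ass-erg}
The matrix $P$ is irreducible and aperiodic.
\end{assumption}

\begin{proposition}
\label{prop-main}
Let Assumptions~\ref{ass-det} and~\ref{ass-erg} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, every output $\pi_I$ of the algorithm and every reward $R$ satisfy
\begin{equation}
\E_{\rho^E}[R]-\E_{\rho^I}[R]\;\le\;\|\rho^E-\rho^I\|_\TV\;\le\;\frac{12\,\tau^2\,\bigl(|S|+\log(2/\delta)\bigr)}{N}.
\label{eq-main}
\end{equation}
In particular, if $\eta>0$ and
\begin{equation}
N\ge\max\{800|S|,\;450\log(2/\delta)\}\,\tau^3\eta^{-2},
\label{eq-size}
\end{equation}
then on the same event $\|\rho^E-\rho^I\|_\TV\le\eta$ and $\E_{\rho^I}[R]\ge\E_{\rho^E}[R]-\eta$.
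\end{proposition}

The last sentence is Proposition~1 of \citet{ciosek2022}, where the chain of the learner is also assumed to be irreducible and aperiodic. We make no assumption on that chain. Appendix~\ref{sec-sharp}, which the proof does not use, shows that the algorithm can incur an error of order $\tau^2|S|/N$.

\section{Proof}
\label{sec-proof}
\paragraph{Structure of the Argument}
Section~\ref{sec-potential} attaches a bounded potential $h$ to any function $f$ on the states. In Section~\ref{sec-intrinsic}, we take $f$ to be the indicator of a set and find that the dataset covers most of the expert distribution. In Section~\ref{sec-extrinsic}, we take $f$ to be the extrinsic reward and find that a step outside the dataset costs $O(\tau)$. Section~\ref{sec-combine} multiplies the two bounds.

If $|S|=1$, then $\pi_I=\pi_E$ and there is nothing to prove. We therefore assume $|S|\ge2$. Some state then has $\mu(s)\le\frac12$, so $\tau\ge1$.

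\subsection{Mixing Gives Bounded Potentials}
\label{sec-potential}

\begin{lemma}
\label{lem-potential}
For every $f:S\to[0,1]$, there is a function $h:S\to[2\tau,4\tau]$ such that
\[
f(s)+Ph(s)-h(s)=\E_\mu[f]\qquad\text{for all } s\in S.
\]
\end{lemma}
\begin{proof}
Applying $P$ cannot increase the span of a function. Any two rows of $P^\tau$ are within distance $\frac14+\frac14$ of each other, so by \eqref{eq-tv}, applying $P^\tau$ at least halves the span. Hence
\[
\textstyle\sum_{t\ge0}\spn(P^tf)\le\tau\left(1+\frac12+\frac14+\cdots\right)=2\tau .
\]
The function $P^tf-\E_\mu[f]$ has mean zero under $\mu$, so its absolute value is at most its span. Thus $h=\sum_{t\ge0}(P^tf-\E_\mu[f])$ converges and has span at most $2\tau$. Telescoping gives $h-Ph=f-\E_\mu[f]$. Adding a constant to $h$ preserves this equation, so we may arrange that $\min h=2\tau$.
\end{proof}

\subsection{The Expert Earns High Intrinsic Reward}
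\label{sec-intrinsic}
While the expert stays inside a set that misses part of $\mu$, the potential of that set drifts downward. Since the potential is bounded, a long stay is unlikely.

\begin{lemma}
\label{lem-intrinsic}
Let $\epsilon=4\tau\bigl(|S|+\log(2/\delta)\bigr)/N$. With probability at least $1-\delta$, we have $\rho^E(D)\ge1-\epsilon$.
\end{lemma}
\begin{proof}
Fix $V\subseteq S$ with $\mu(V)<1-\epsilon$, and apply Lemma~\ref{lem-potential} to $f=\ind_V$. For $s\in V$, using $h\le4\tau$,
\[
Ph(s)=h(s)-(1-\mu(V))\le\Bigl(1-\frac{\epsilon}{4\tau}\Bigr)h(s)\le e^{-\epsilon/(4\tau)}h(s).
\]
Extend the demonstration by one state $s_{N+1}$, and let $I_t=\ind\{s_1,\dots,s_t\in V\}$, with $I_0=1$. For $1\le t\le N$, the Markov property gives
\[
\E[I_t\,h(s_{t+1})]=\E[I_t\,Ph(s_t)]\le e^{-\epsilon/(4\tau)}\,\E[I_{t-1}\,h(s_t)].
\]
Iterating and using $2\tau\le h\le4\tau$, we get $\Pr(I_N=1)\le2e^{-N\epsilon/(4\tau)}=\delta e^{-|S|}$.

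There are at most $2^{|S|}$ such sets $V$, so with probability at least $1-\delta$, none of them is the set of visited states. The visited states then have $\mu$-mass at least $1-\epsilon$. By Assumption~\ref{ass-det}, this mass is $\rho^E(D)$.
\end{proof}

\subsection{High Intrinsic Reward Forces High Extrinsic Reward}
\label{sec-extrinsic}
Shaping the extrinsic reward by its potential makes it constant on the dataset, without changing the per-step reward of any policy.

\begin{lemma}
\label{lem-extrinsic}
If a stationary policy $\pi$ has $\rho^\pi(D)=1-\kappa$, then for every reward $R$,
\[
\E_{\rho^\pi}[R]\ge(1-\kappa)\,\E_{\rho^E}[R]-2\tau\kappa .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem-potential} to $f(s)=R(s,\pi_E(s))$, and set $R'(s,a)=R(s,a)+Th(s,a)-h(s)$. Then $R'\ge-2\tau$ everywhere. For $(s,a)\in D$ we have $a=\pi_E(s)$, so
\[
R'(s,a)=f(s)+Ph(s)-h(s)=\E_\mu[f]=\E_{\rho^E}[R].
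\]
By \eqref{eq-flow}, $\E_{\rho^\pi}[R]=\E_{\rho^\pi}[R']\ge(1-\kappa)\,\E_{\rho^E}[R]-2\tau\kappa$.
\end{proof}

\subsection{Combining the Two Bounds}
\label{sec-combine}
\begin{proof}[Proof of Proposition~\ref{prop-main}]
Work on the event of Lemma~\ref{lem-intrinsic}. Since $\pi_I$ is optimal for the intrinsic reward, $\rho^I(D)\ge\rho^E(D)\ge1-\epsilon$. Lemma~\ref{lem-extrinsic} then gives, for every reward $R$,
\[
\E_{\rho^E}[R]-\E_{\rho^I}[R]\le(1+2\tau)\epsilon\le3\tau\epsilon .
\]
Letting $R$ range over indicators of subsets of $S\times A$, we get $\|\rho^E-\rho^I\|_\TV\le3\tau\epsilon$. This is the second inequality in \eqref{eq-main}, and the first follows from \eqref{eq-tv}.

The final claim is trivial for $\eta>1$. For $\eta\le1$, condition \eqref{eq-size} makes the right side of \eqref{eq-main} at most
\[
12\Bigl(\frac1{800}+\frac1{450}\Bigr)\frac{\eta^2}{\tau}=\frac{\eta^2}{24\tau}\le\eta.\qedhere
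\]
\end{proof}

\section{Related Work}
\paragraph{Support Rewards}
The algorithm is the tabular case of Random Expert Distillation \citep{wang2019}. The analysis of \citet{ciosek2022} is the only earlier proof of its guarantee that we know. We keep its division into intrinsic and extrinsic reward, and its idea of comparing the optimal policy with the expert. Our Lemmas~\ref{lem-intrinsic} and~\ref{lem-extrinsic} replace its Lemmas~5 and~7, the latter of which has $4\tau$ where we have $2\tau$. The geometric sum in Lemma~\ref{lem-potential} is standard \citep{levin2017} and also appears there. \citet{smith2023} extend the guarantee to offline RL by invoking Ciosek's Lemmas~5 and~7, and obtain the same order $\tau^3/\eta^2$ for the expert data.

\paragraph{Potentials and Reward Shaping}
The equation in Lemma~\ref{lem-potential} is the Poisson equation, and $h$ is, up to a constant, the bias function of average-reward dynamic programming \citep{puterman1994}. The proof of Lemma~\ref{lem-extrinsic} is the classical perturbation or performance difference argument \citep{schweitzer1968,kakade2002}, written as potential-based shaping \citep{ng1999}. For finite horizons, \citet{ross2011} similarly bound the loss of an imitator by the frequency of its mistakes times the cost of one mistake.

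\paragraph{Missing Mass}
The observation that a deterministic expert only requires control of the mass of unseen states, and that this gives a $1/N$ rate, appears in the analysis of behavioral cloning from independent episodes by \citet{rajaraman2020}. For Markov chains, \citet{skorski2020} bounds the missing mass through exponential tails for hitting times of sets, building on \citet{griffiths2014}. The tail estimate inside Lemma~\ref{lem-intrinsic} is of this known kind. We derive it by the usual drift argument \citep{meyn1993}, and follow it with the union bound familiar from Occam's razor \citep{blumer1987}. \citet{glynn2002} earlier used bounded solutions of the Poisson equation to obtain tail bounds. None of these tools is new. Our contribution is to arrange them so that one lemma carries the whole proof.

\section{Conclusions}
The guarantee for imitation with an indicator reward follows from two uses of the Poisson equation. One shows that the learner is outside the dataset for an $O(\tau(|S|+\log(2/\delta))/N)$ fraction of the time, and the other charges $O(\tau)$ for each such step. The resulting proof is shorter than the original, needs no ergodicity of the learner, and gives a better rate.

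\appendix
\section{Sharpness of the Rate}
\label{sec-sharp}
The following example shows that the term $\tau^2|S|/N$ in \eqref{eq-main} can be improved by at most a constant factor. It concerns this algorithm only, and makes no claim about the dependence on $\delta$.

\begin{proposition}
For all integers $n\ge8$, $H\ge32$ and $N\ge nH^2$, there is an MDP with $n+3$ states and an expert satisfying Assumptions~\ref{ass-det} and~\ref{ass-erg}, with $H/2\le\tau\le30H$, such that with probability at least $\frac12$ every output of the algorithm has
\[
\|\rho^E-\rho^I\|_\TV\ge\frac{nH^2}{64N}.
\]
\end{proposition}

\begin{proof}
Let $q=n/(8N)$, so that $qH^2\le\frac18$ and $qH\le\frac1{256}$. The states are $x,y,z,u_1,\dots,u_n$, and all trajectories start at $y$. There are two actions, and the expert always takes the first. Its transitions are
\[
x\xrightarrow{\;q\;}y,\qquad y\xrightarrow{\;1/H\;}z,\qquad z\xrightarrow{\;1/n\;}u_i,\qquad u_i\xrightarrow{\;1/H\;}x\qquad(1\le i\le n),
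\]
with the remaining probability placed on self-loops. The second action has the same transitions except at $z$, where it leads to $x$ with probability $4/H$ and to $y$ otherwise. The mean return times to $z$ after taking the first and second action there are
\[
L_1=\frac1q+2H+1\le\frac2q,\qquad L_2=\frac4{qH}+H+1\le\frac5{qH}.
\]

\emph{Mixing time.} The expert chain is irreducible and aperiodic, with $\mu(x)=1/(qL_1)\ge\frac34$ and $\mu(y)=H/L_1\le qH$. From any state, it reaches $x$ in at most $3H$ steps on average. By Markov's inequality and a union bound over departures from $x$, it is at $x$ after $30H$ steps with probability at least $1-\frac1{10}-30qH\ge\frac34$. Two distributions that each put mass at least $\frac34$ on $x$ are within distance $\frac14$, so $\tau\le30H$. For $t\le H/2$ we have $P^t(y,y)\ge\frac12>\mu(y)+\frac14$, so $\tau\ge H/2$.

\emph{Dataset.} We use Markov's inequality twice more. The demonstration fails to reach $x$ with probability at most $3H/N\le\frac16$. Its number $K$ of transitions from $x$ to $y$ has mean at most $qN=n/8$, so $K>3n/8$ with probability at most $\frac13$. Hence, with probability at least $\frac12$, it visits $x$, $y$, $z$ and at most $1+K\le n/2$ of the states $u_i$. We work on this event.

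\emph{Learner.} The learner minimizes the long-run fraction of steps outside $D$. A cycle from $z$ to $z$ that begins with the first action contains at least $H/2$ such steps on average. One that begins with the second action contains at least one, and exactly one if the policy follows the expert away from $z$. A policy choosing the second action at $z$ with probability $\theta$ therefore has fraction at least
\[
\frac{(1-\theta)H/2+\theta}{(1-\theta)L_1+\theta L_2},
\]
and the value $1/L_2$ is attainable with $\theta=1$. Since $1/L_2<qH/4\le H/(2L_1)$, every optimal policy has $\theta=1$. Consequently,
\[
\|\rho^E-\rho^I\|_\TV\ge\rho^I_S(y)-\mu(y)=\frac H{L_2}-\frac H{L_1}\ge\frac{qH^2}{5}-qH\ge\frac{qH^2}{8}=\frac{nH^2}{64N}.\qedhere
\]
\end{proof}

\end{document}
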